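# The approximability of bilevel taxation: two taxes versus three

Claude

*Autonomous unpublished manuscript*

**Abstract:** A leader taxes $n$ activities of a follower who solves a linear program. We determine how well the leader's maximum revenue can be approximated, assuming that the follower's feasible set is bounded and contains an untaxed plan, and that zero taxes are admissible. With two taxes there is a fully polynomial approximation scheme, even when subsidies are allowed. With three taxes, one of which may be a subsidy, the best ratio attainable in polynomial time is $\Theta(L)$ unless P = NP, where $L$ is the total bit length of the nonzero data. When taxes and activities are nonnegative, a scheme exists for every fixed $n$. The lower bound carries over to capacitated multicommodity networks with three toll arcs.

**Keywords:** Pricing. Subsidies. Bilevel programming. Approximation.

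## 1 Introduction

In the taxation model of Labbé, Marcotte and Savard [16], a leader attaches unit taxes to some activities of a follower, who then minimizes its cost over a polytope. The leader maximizes the proceeds, and may subsidize one activity in order to collect more on another. The authors of [16] sought to separate the tractable instances of this model from the intractable ones. We do so for near-optimal taxation, in terms of the number of taxes and their signs.

Linear bilevel programs admit no constant-factor approximation unless P = NP (Jeroslow [13]), but this does not settle the matter for taxation, where the leader earns exactly what the follower pays. Most of what is known concerns tolls on networks. For one origin-destination pair, Roch, Savard and Marcotte [18] obtained a ratio logarithmic in the number of toll arcs, Joret [14] proved APX-hardness, and Briest et al. [4] ruled out ratios below 2. Balcan, Blum and Mansour [2] and Briest, Hoefer and Krysta [5] analyzed uniform prices. The latter also gave a polynomial lower bound for followers with arbitrary demands. Cristi and Schröder [9] measured the gain from negative tolls.

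These hardness results use many prices. With a fixed number of toll arcs, the uncapacitated network problem is polynomially solvable (Bui, Carvalho and Neto [6]). For a fixed number of nonnegatively priced items, rounding yields approximation schemes; see Hartline and Koltun [10], and an argument of Nisan reported in [1]. For a general linear follower, Sugishita and Carvalho [20] recently proved that the exact problem is NP-complete with a single price. This leaves open whether a leader with few taxes can come close to the optimum.

The answer depends on subsidies, and changes abruptly between two and three taxes. The table gives the best polynomial-time guarantee unless P = NP, under the assumptions of Section 2, for nonnegative activities and taxes constrained only in sign. FPTAS stands for fully polynomial time approximation scheme, and $L$ is the bit length of the nonzero data.

| | $n\le 2$ | fixed $n\ge 3$ | arbitrary $n$ |
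|---|---|---|---|
| no subsidies | FPTAS | FPTAS | $\Theta(L)$ |
| at least one subsidy allowed | FPTAS | $\Theta(L)$ | $\Theta(L)$ |

The second row is our main result. The schemes in the first row are essentially those of [1, 10], and we extend them to limited subsidies and to general constraints on taxes.

The lower bound for three taxes is sharp in two further senses. First, under the exponential time hypothesis, a ratio $o(L)$ cannot be reached in time $2^{o(L)}$, although time $2^{O(L)}$ suffices to solve the problem exactly. Second, if the nonzero taxable volumes of the follower's extreme plans lie within a fixed factor $\kappa$ of each other, the threshold is exactly $1+\ln\kappa$. This is the guarantee of a uniform tax.

Section 2 presents the model and shows that the penalty method of [16] is nearly exact with a parameter independent of the data. Section 3 proves the lower bounds, and Section 4 gives the approximation schemes. Section 5 contains a small example. Section 6 discusses minimum taxes and heterogeneous users.

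## 2 The taxation problem

Let $x\in\mathbb R^n$ and $y$ be the taxed and untaxed activities, and let $T$ be the row vector of taxes. Set
$$\Pi=\{(x,y):Ax+By\ge b\},\qquad \Theta=\{T:TC\ge e\}.$$
The follower's optimal cost is the concave function
$$\varphi(T)=\min_{(x,y)\in\Pi}\ (c+T)x+dy .$$
A minimizer, or its component $x$, is a *reaction* to $T$. Let $R(T)$ be the largest value of $Tx$ over all reactions. It is attained at a vertex of $\Pi$ and can be computed by linear programming. The problem is
$$\text{(TAX)}\qquad \mathrm{OPT}=\max_{T\in\Theta}R(T).$$
An algorithm has *ratio* $r$ if it returns $T\in\Theta$ with $R(T)\ge \mathrm{OPT}/r$.

The following assumptions hold unless stated otherwise. The first two are those of [16]. We show in Section 6 that the third cannot be dropped.

**Assumption 1** *The polyhedron $\Pi$ is bounded.*

**Assumption 2** *Some point of $\Pi$ has $x=0$.*

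**Assumption 3** *The zero vector belongs to $\Theta$.*

The data are integers, and $L$ is the total number of binary digits of their nonzero entries. After empty constraints are deleted, there are at most $L$ variables and at most $L$ constraints. A sparse encoding of the instance thus has length between $L$ and $O(L\log L)$.

If $x$ is a reaction to $T$, then for every $T'$,
$$\varphi(T')\le\varphi(T)+(T'-T)x. \tag{1}$$
Let $0\le\beta<1$, and let $x'$ be a reaction to $\beta T$. Two applications of (1) give
$$(1-\beta)\,Tx\ \le\ \varphi(T)-\varphi(\beta T)\ \le\ (1-\beta)\,Tx'. \tag{2}$$
In particular,
$$0\le \mathrm{OPT}\le\pi:=\max_{T\in\Theta}\varphi(T)-\varphi(0),$$
and $\pi$ is finite by Assumption 2. By duality,
$$\varphi(T)=\max\{\lambda b:\lambda A=c+T,\ \lambda B=d,\ \lambda\ge0\}.$$
Hence both maximizing $\varphi$ and imposing a constraint $\varphi(T)\ge v$ can be done within a linear program.

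Once a pattern of complementary slackness is fixed, the revenue equals $\lambda b-cx-dy$. So TAX decomposes into at most $2^L$ linear programs of size $O(L)$, and can be solved in time $2^{O(L)}$. All subdeterminants of these programs are at most $2^{O(L)}$ in absolute value. Cramer's rule (see [19]) therefore provides an integer $H=2^{O(L)}$, computable from $L$, with the following properties.

* At every vertex of $\Pi$, we have $\|x\|_1\le H$, and each nonzero $|x_i|$ is at least $1/H$.
* Some optimal $T^*$ has $\|T^*\|_\infty\le H$ and entries with a common denominator at most $H$.
* The number $\pi$ is zero or lies in $[1/H,H]$, and is attained at some $T^\circ$ with $\|T^\circ\|_\infty\le H$.

Labbé, Marcotte and Savard replace the optimality of the follower by a penalty. For fixed $T$, their penalized program has value
$$P_K(T)=\max\{Tx-K\lambda(Ax+By-b):(x,y)\in\Pi,\ \lambda A=c+T,\ \lambda B=d,\ \lambda\ge 0\}.$$
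They take $K$ large enough, depending on the data, for the penalty to be exact. A small $K$ suffices for approximation. Throughout the paper, $K\ge2$ is an integer and
$$\rho=1-1/K .$$

**Proposition 1** *For every $T$,*
$$R(T)\le P_K(T)=K\,[\varphi(T)-\varphi(\rho T)],$$
*and every reaction to $\rho T$ yields a revenue of at least $\rho P_K(T)$. Consequently $\mathrm{OPT}\le\max_\Theta P_K\le \mathrm{OPT}/\rho$.*

**Proof.** By dual feasibility, the penalized objective equals $K\lambda b-K[(c+\rho T)x+dy]$. Optimizing separately over $\lambda$ and $(x,y)$ gives the formula. The inequalities follow from (2) with $\beta=\rho$, since $\rho T\in\Theta$ whenever $T\in\Theta$. $\square$

Thus the leader should look for a tax vector at which a small uniform rebate would be worth much to the follower, and then grant the rebate. This is a finite form of the marginal analysis of [16]. A uniform rebate is also the device behind Nisan's argument [1].

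We next record two simple guarantees, which adapt the single-price analysis of [2, 5]. When $x\ge0$ on $\Pi$, call $\sum_i x_i$ the *volume* of a plan. Let $\kappa=v_{\max}/v_{\min}$ be the ratio of the largest to the smallest positive volume of a vertex of $\Pi$, with $\kappa=1$ if all volumes vanish.

**Proposition 2** *(a) One can find in polynomial time a tax vector with revenue $R_0\ge\pi/O(L)$.*

*(b) If $x\ge0$ on $\Pi$ and $\Theta$ contains every uniform tax $\tau\mathbf 1$ with $\tau\ge0$, then the best uniform tax earns at least $\pi/(1+\ln\kappa)$.*

**Proof.** (a) Assume $\pi>0$, and let $J=\lceil\log_2(2H^3)\rceil$. By (1),
$$\varphi(2^{-J}T^\circ)-\varphi(0)\le 2^{-J}H^2\le\pi/2.$$
Hence $\varphi(2^{1-j}T^\circ)-\varphi(2^{-j}T^\circ)\ge\pi/(2J)$ for some $j\in\{1,\dots,J\}$. Proposition 1 with $K=2$ gives $R(2^{-j}T^\circ)\ge\pi/(2J)$.

(b) Let $R_u$ be the best uniform revenue. The slope of $\tau\mapsto\varphi(\tau\mathbf 1)$ is the volume of an extreme reaction, so it is at most $\min(v_{\max},R_u/\tau)$. For $\tau>R_u/v_{\min}$, this volume must be zero. The reaction then has $x=0$, and $\tau\mathbf 1$ maximizes $\varphi$ by (1). Therefore
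$$\pi\le\int_0^{R_u/v_{\min}}\min(v_{\max},R_u/\tau)\,d\tau=R_u(1+\ln\kappa).\qquad\square$$

Choosing a uniform tax is a problem with one tax. By Theorem 3 below, the ratio $(1+\varepsilon)(1+\ln\kappa)$ is therefore attainable in polynomial time under the hypotheses of (b).

## 3 Limits of approximation

We now show that Proposition 2 is best possible, already for three taxes. We use the exponential time hypothesis (ETH) through two of its consequences.

* 3-SAT cannot be decided in time $2^{o(p)}$, where $p$ is the total number of variables and clauses [11].
* For no computable $f$ can the existence of an $h$-clique in a $\nu$-vertex graph be decided in time $f(h)\nu^{o(h)}$ [7].

**Theorem 1** *Consider TAX with $n=3$, with $x\ge0$ on $\Pi$, and with either $\Theta=\mathbb R^3$ or $\Theta=\{T:T_2,T_3\ge0\}$.*

*(a) For all constants $\kappa_0>1$ and $1\le r<1+\ln\kappa_0$, it is NP-hard to achieve ratio $r$ on instances with $\kappa\le\kappa_0$.*

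*(b) There is a constant $\gamma>0$ such that it is NP-hard to achieve ratio $\gamma L$ for large $L$, even if all data are bounded by an absolute constant. Under ETH, no algorithm achieves this ratio in time $2^{o(L)}$.*

The proof first turns any failure of containment between two polytopes, however slight, into a large gain in revenue. It then encodes 3-SAT as the containment of one polygon in another.

### 3.1 From containment to taxation

Let $X$ and $U$ be nonempty polytopes in $\mathbb R^n_+$, each given as the projection of a polytope, and let $m\ge0$ be an integer. Consider a follower who may mix the following options.

* Use a *rigid* technology: choose $x\in X$, at no cost before taxes.
* Use a *flexible* technology at level $k\in\{0,\dots,m\}$: choose $x\in\rho^kU$, at cost $k$.
* *Exit*: choose $x=0$, at cost $m+K$.

The flexible technology is the familiar equal-revenue demand curve. To describe this follower with small coefficients, we use the constraints
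$$
\begin{aligned}
&1\ge w_0\ge w_1\ge\dots\ge w_{m+1}\ge0,\\
&\sigma_{m+1}=0,\qquad \sigma_k=w_k-w_{k+1}+\rho\,\sigma_{k+1}\quad(0\le k\le m),\\
&x=x'+x'',\qquad x'\in(1-w_0)X,\qquad x''\in\sigma_0U,
\end{aligned}\tag{3}
$$
and the cost $w_1+\dots+w_m+Kw_{m+1}$ before taxes. The last two constraints are linear. Indeed, if $X$ is the projection of the polytope $\{\xi:D\xi\le g\}$ and $s\ge0$, then $sX$ is the projection of $\{\xi:D\xi\le sg\}$.

The vector $w$ ranges over a simplex whose vertices are the nonincreasing 0–1 vectors. Since $\sigma_0=\sum_{k=0}^m\rho^k(w_k-w_{k+1})$, these vertices correspond to the listed options, with the stated costs. Once a point is fixed in each of the two polytopes projecting to $X$ and $U$, all variables in (3) are affine in $w$. Every vertex of $\Pi$ therefore uses a single option. Assumptions 1 and 2 hold. If all points of $X\cup U$ have the same positive volume, then $\kappa=\rho^{-m}$.

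Write $\mu_X(S)=\min_{x\in X}Sx$, and define $\mu_U$ likewise.

**Lemma 1** *For the follower (3), the following statements hold.*

*(i) If $X\subseteq U$, then $R(T)\le K$ for all $T\in\mathbb R^n$.*

*(ii) If $0<\mu_X(S)\le\rho^m\mu_U(S)$, then a positive multiple of $S$ earns at least $m+K$.*

**Proof.** (i) An extreme reaction either exits and pays no tax, or has $x\in\rho^kU$ at cost $k$ for some $k$. The rigid technology falls under $k=0$. If $k<m$, the follower could use $\rho x$ at cost $k+1$. Hence $Tx\le1+\rho Tx$, that is, $Tx\le K$. If $k=m$, comparison with exit gives the same bound.

(ii) Let $T=(m+K)S/\mu_X(S)$. The best rigid plan costs $m+K$, all of it in taxes. Every flexible plan costs at least $\rho^m\mu_U(T)\ge m+K$, and exit costs $m+K$. So the best rigid plan is a reaction. $\square$

### 3.2 The case of three taxes

The polygons below are built by repeated reflection, as in Ben-Tal and Nemirovski [3] and Kaibel and Pashkovich [15]. The hardness of deciding whether a projected polytope reaches a parabola goes back to Pardalos and Vavasis [17].

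**Lemma 2** *From a 3-SAT formula of size $p$ one can construct in polynomial time a number $\delta>0$ and nonempty polygons $X,U\subseteq[0,1]\times[0,2]$, with coordinates $(t,q)$, such that:*

*(i) $q\ge t^2$ on $X$, and $q\ge t^2+\delta$ on $U$;*

*(ii) $U$ contains every point with $0\le t\le1$ and $t^2+2\delta\le q\le2$;*

*(iii) if the formula is satisfiable, then $X$ contains a point $(t_*,t_*^2)$;*

*(iv) otherwise $q>t^2+2\delta$ on $X$, and so $X\subseteq U$.*

*Each polygon is the projection of a polytope whose variables lie in $[0,2]$ and whose description has $O(p)$ nonzero integer coefficients, bounded by an absolute constant.*

**Proof.** For $0<\omega\le1/2$, $t_0=0$ and $q_0\in\{0,1\}$, consider the system
$$z_i=t_i-\omega t_{i-1}\ge0,\qquad \bar z_i=1-t_i-\omega t_{i-1}\ge0,\qquad q_i=\omega^2q_{i-1}+z_i \tag{4}$$
for $i=1,\dots,M$. By induction, $t_i,z_i,\bar z_i\in[0,1]$ and $q_i\in[0,2]$. At each step we may choose $t_i$ so that a prescribed one of $z_i,\bar z_i$ vanishes. Since $z_i\bar z_i=z_i-t_i^2+\omega^2t_{i-1}^2$, we obtain
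$$q_M-t_M^2=\omega^{2M}q_0+\sum_{i=1}^M\omega^{2(M-i)}z_i\bar z_i. \tag{5}$$

Let the formula have $N$ variables and three literals per clause. To define $U$, take $\omega=1/2$, $q_0=1$, $M=2N+2$ and $\delta=4^{-M}=16^{-N-1}$. Let $U$ consist of the points $(t_M,q)$ with $q_M\le q\le2$. By (5), $q\ge t^2+\delta$ on $U$.

The choices $t_i\in\{t_{i-1}/2,\ 1-t_{i-1}/2\}$ make every product $z_i\bar z_i$ vanish. They also allow $t_M$ to be any multiple of $2^{1-M}$ in $[0,1]$. So $U$ contains $(t,t^2+\delta)$ for every such multiple $t$. The chord between two consecutive points lies at most $(2^{1-M})^2/4=\delta$ above the curve $q=t^2+\delta$. This proves (ii).

To define $X$, take $\omega=1/4$, $q_0=0$ and $M=N$. Regard $z_i$ and $\bar z_i$ as the values of the two literals of variable $i$, and note that $z_i+\bar z_i\ge1/2$. Require the three values in each clause to sum to at least $1/2$. Let $X$ be the set of resulting points $(t_N,q_N)$. It is nonempty, since setting $t_i=1/2$ for all $i\ge1$ gives every literal a value of at least $1/4$. Identity (5) completes the proof of (i).

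Given a satisfying assignment, give each false literal the value zero. Each true literal then has value at least $1/2$, so the clause constraints hold, and (5) yields (iii).

Finally, at any feasible point, each clause has a literal of value at least $1/6$. If the formula is unsatisfiable, two of these literals are complementary. Then (5) gives $q_N-t_N^2\ge16^{1-N}/36>2\delta$, which is (iv). $\square$

**Proof of Theorem 1.** Place the polygons in $\mathbb R^3_+$ by the map
$$x=\bigl(t/4,\ q/4,\ 1-(t+q)/4\bigr), \tag{6}$$
so that all their points have volume 1, and form the follower (3). If the formula is unsatisfiable, then $\mathrm{OPT}\le K$ by Lemma 1(i).

If it is satisfiable, set $a=t_*^2+\rho^m\delta$ and $S=(a-8t_*,\ a+4,\ a)$. Only the first entry of $S$ can be negative, and
$$Sx=(q-t^2)+(t-t_*)^2+\rho^m\delta .$$
Thus $\mu_X(S)=\rho^m\delta$ and $\mu_U(S)\ge\delta$. Lemma 1(ii) gives $\mathrm{OPT}\ge m+K$. An algorithm with ratio less than $1+m/K$ therefore decides satisfiability.

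For (a), take $m=\lfloor(K-1)\ln\kappa_0\rfloor$. Then $\kappa=(1+1/(K-1))^m\le\kappa_0$, and $1+m/K>r$ when $K$ is a large enough constant.

For (b), take $K=2$ and $m=p$. The data are bounded by an absolute constant, $L=\Theta(p)$, and the gap exceeds $p/2$. Both assertions follow. $\square$

Adding activities fixed at zero extends Theorem 1 to every $n\ge3$.

### 3.3 Subsidies are forbidden

Without subsidies, the same thresholds hold when $n$ is part of the input.

**Theorem 2** *Consider TAX with $x\ge0$ on $\Pi$, with $\Theta=\mathbb R^n_+$, and with $n$ part of the input. Assertions (a) and (b) of Theorem 1 hold. Moreover, under ETH, for every fixed $\varepsilon\in(0,1)$ and computable $f$, no algorithm achieves ratio $L^{1-\varepsilon}$ in time $f(n)L^{o(n)}$.*

**Proof.** Take a formula with $N$ variables and at most four literals per clause. Consider the vectors $(z,\bar z)\ge0$ with $z_i+\bar z_i=1$ for all $i$. Let $X$ consist of those in which the values in each clause sum to at least 1. Let $U$ consist of those with
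$$\sum_i\min(z_i,\bar z_i)\ge1/4.$$
This condition is linear after the introduction of $N$ auxiliary variables in $[0,1]$. We may assume that $X$ is nonempty, since otherwise linear programming shows the formula to be unsatisfiable.

At a point of $X$, each clause has a literal of value at least $1/4$. If the formula is unsatisfiable, two of these are complementary, so $X\subseteq U$. If it is satisfiable, let $S$ be the indicator vector of the false literals of a satisfying assignment, plus $\rho^m/(4N)$ in every coordinate. Then $\mu_X(S)=\rho^m/4$ and $\mu_U(S)\ge1/4$. All points of $X\cup U$ have volume $N$, so (a) and (b) follow as before.

For the last assertion, take a graph on $\{1,\dots,\nu\}$, with $\nu\ge2$, in which we seek a clique $v_1,\dots,v_h$, where $h\le\nu$. Introduce Boolean variables $Z_{i,j}$ meaning "$v_i\ge j$". Use the clauses $Z_{i,1}$ and $\neg Z_{i,j+1}\vee Z_{i,j}$. For $i<i'$ and for $j,j'$ equal or nonadjacent, add the clause
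$$\neg Z_{i,j}\vee Z_{i,j+1}\vee\neg Z_{i',j'}\vee Z_{i',j'+1},$$
where $Z_{i,\nu+1}$ stands for "false". The satisfying assignments encode the ordered $h$-cliques.

Form $X$ and $U$ as above. Take $K=2$ and $\Lambda=2^{m+2}h\nu$, and replace $X$ and $U$ by their images in $\mathbb R^{2h}_+$ under
$$x_i=\sum_{j=1}^\nu\Lambda^jz_{i,j},\qquad x_{h+i}=\sum_{j=1}^\nu\Lambda^{\nu-j}\bar z_{i,j}.$$
If there is no clique, we still have $X\subseteq U$.

Given a clique, set $S_i=\Lambda^{-v_i-1}$ and $S_{h+i}=\Lambda^{v_i-\nu}$. In the expression $Sx$, each true literal has a coefficient in $(0,1/\Lambda]$, and each false literal has a coefficient of at least 1. Hence $0<\mu_X(S)\le h\nu/\Lambda=2^{-m}/4$ and $\mu_U(S)\ge1/4$. By Lemma 1, the gap exceeds $m/2$.

The instance has $L\le m\nu^s$ for an absolute constant $s$. With $m=\lceil(2\nu^s)^{1/\varepsilon}\rceil$, we get $L^{1-\varepsilon}\le m/2$ and $L=\nu^{O(1/\varepsilon)}$. The supposed algorithm would detect cliques in time $f(2h)\nu^{o(h)}$. $\square$

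### 3.4 A network with three toll arcs

Suppose that the follower routes several commodities at minimum total cost, subject to joint arc capacities. Without capacities, a fixed number of tolls can be optimized in polynomial time [6]. With capacities, flows can simulate linear programs, an idea due to Itai [12]. We give a direct simulation of linear size.

**Corollary 1** *For some $\gamma'>0$, it is NP-hard to approximate the maximum revenue within a factor of $\gamma'$ times the number of arcs, on large acyclic capacitated multicommodity networks with three toll arcs and tolls unrestricted in sign.*

**Proof.** Write the follower's constraints in Theorem 1(b) as inequalities $\sum_ja_{ij}\xi_j\le g_i$, including the valid bounds $0\le\xi_j\le2$. Count $|a_{ij}|$ *occurrences* of $\xi_j$ in inequality $i$, positive or negative according to the sign of $a_{ij}$. For inequality $i$, create an arc $F_i$ whose capacity is $g_i$ plus twice the number of its negative occurrences.

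Number the occurrences of a variable $\xi$ cyclically; there are at least two. For occurrence $o$, create an arc $E_o$ of capacity 2 and a commodity of demand 2 with its own origin and destination. All the arcs $E_o$ and $F_i$ are vertex-disjoint. Join the origin to the tail of $E_o$ by a *plus arc*, and join it also to the tail of $E_{o+1}$.

If $o$ is a positive occurrence in inequality $i$, add three arcs: from the head of $E_o$ to the tail of $F_i$, from the head of $F_i$ to the destination, and from the head of $E_{o+1}$ to the destination. If $o$ is negative, exchange $E_o$ and $E_{o+1}$ in this rule. All connecting arcs are uncapacitated.

Let $\xi^o$ be the flow on the plus arc of $o$. The capacity of $E_{o+1}$ says that $\xi^{o+1}+2-\xi^o\le2$. All occurrences of a variable therefore carry the same value $\xi$. A positive occurrence must then send at least $\xi$ through $F_i$, and a negative one at least $2-\xi$. These bounds can all be met simultaneously. Hence the flows on the plus arcs range exactly over $\Pi$.

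Put the cost or tax of each variable on one of its plus arcs, and give all other arcs cost zero. The network has $O(L)$ arcs and the same revenue function as the original instance. $\square$

## 4 Approximation schemes

In this section $\Theta$ is any polyhedron containing 0, and activities may have either sign. Given $\varepsilon\in(0,1)$, let $K=\lceil3/\varepsilon\rceil$. We assume $\pi>0$, since otherwise $T=0$ is optimal. Each scheme lists candidate tax vectors and returns the best one. The list always includes the vector of Proposition 2(a), whose revenue is $R_0$.

### 4.1 The case of two taxes

**Theorem 3** *For $n\le2$, a tax vector with revenue at least $(1-\varepsilon)\mathrm{OPT}$ can be found by solving $O(L^2/\varepsilon^3)$ linear programs of size polynomial in $L$ and $1/\varepsilon$.*

**Proof.** We may assume $n=2$. Consider the radii $r=H\rho^j\ge\rho/H$ and the levels
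$$v=\varphi(0)+iR_0/K^2\le\varphi(0)+\pi,$$
where $i$ and $j$ are nonnegative integers. There are $O(KL)$ radii and, by Proposition 2(a), $O(K^2L)$ levels.

For each radius $r$, each side $\Sigma$ of the square $\|T\|_\infty=r$, and each level $v$, the set
$$I=\{T\in\Theta\cap\Sigma:\varphi(T)\ge v\}$$
is empty or a segment, possibly a single point. Compute its endpoints by linear programming. For each endpoint $T$, list $\rho T$.

Since $\mathrm{OPT}>0$, we have $1/H\le\|T^*\|_\infty\le H$. So some $T^0=\beta T^*$ with $\rho\le\beta\le1$ lies on one of the squares. By (2), $R(T^0)\ge\rho\,\mathrm{OPT}$ and $\varphi(T^0)\ge\varphi(0)$. Let $v$ be the largest level not exceeding $\varphi(T^0)$, and let $I$ be a corresponding segment containing $T^0$.

The concave function $T\mapsto\varphi(\rho T)$ attains its minimum over $I$ at an endpoint $T^1$. Thus
$$\varphi(\rho T^1)\le\varphi(\rho T^0),\qquad \varphi(T^1)\ge v\ge\varphi(T^0)-R_0/K^2 .$$
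By Proposition 1,
$$P_K(T^1)\ge P_K(T^0)-R_0/K\ge(1-2/K)\,\mathrm{OPT},$$
and $\rho T^1$ earns at least $(1-3/K)\,\mathrm{OPT}$. $\square$

With three taxes, the set $I$ becomes a polygon, which may have exponentially many vertices. This is the only step of the proof that fails.

### 4.2 Subsidies are limited

Call $\sum_i|T_ix_i|$ the *turnover* of a pair $(T,x)$. It is the sum of the taxes collected and the subsidies paid.

**Theorem 4** *Given an integer $W\ge1$, one can find in time $(WL/\varepsilon)^{O(n)}$ a tax vector that earns at least $(1-\varepsilon)\hat T\hat x$, for every $\hat T\in\Theta$ and every extreme reaction $\hat x$ to $\hat T$ with turnover at most $W\hat T\hat x$. In particular, if taxes and activities are nonnegative, TAX has an FPTAS for every fixed $n$.*

**Proof.** Let $\eta=1/(K^2W)$ and $a=R_0/(2K^2H)$. Cut each axis at the points $\pm a(1+\eta)^j$, $j=0,1,\dots$, stopping at the first magnitude above $W\pi H$. This divides $\mathbb R^n$ into $(WL/\varepsilon)^{O(n)}$ closed boxes, some of them unbounded. For each box that meets $\Theta$, maximize $\varphi$ over the intersection, and list $\rho T$ for the maximizer $T$ found.

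Let $\hat R=\hat T\hat x$. We may assume $R_0\le\hat R\le\pi$. Let $T$ be the maximizer for a box containing $\hat T$. If this box is unbounded in coordinate $i$, then $\hat x_i=0$, since otherwise $|\hat T_i\hat x_i|>W\pi$. The other coordinates give
$$|(T-\hat T)\hat x|\le2a\|\hat x\|_1+\eta W\hat R\le2\hat R/K^2 .$$
We have $\varphi(T)\ge\varphi(\hat T)$, while (1) gives $\varphi(\rho T)\le\varphi(\hat T)+(\rho T-\hat T)\hat x$. Hence
$$P_K(T)\ge K(\hat T-\rho T)\hat x=\hat R-K\rho\,(T-\hat T)\hat x\ge(1-2/K)\hat R .$$
By Proposition 1, $\rho T$ earns at least $(1-3/K)\hat R$. For nonnegative taxes and activities, turnover equals revenue, so $W=1$ suffices. $\square$

By Theorem 2, an exponent linear in $n$ is necessary under ETH, even for ratios far worse than $1+\varepsilon$. Theorem 4 also shows where the difficulty of Theorem 1 lies: the good solutions there involve very large taxes and subsidies that almost cancel.

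### 4.3 The subdeterminants are small

**Theorem 5** *Suppose that all subdeterminants of $[A\ B]$ have absolute value at most a given integer $\Delta\ge1$. For fixed $n$, a revenue of at least $(1-\varepsilon)\mathrm{OPT}$ can be obtained in time polynomial in $\Delta$, $L$ and $1/\varepsilon$, with no restriction on subsidies.*

**Proof.** Let $\mathcal G$ be the set of nonzero $g\in\mathbb Z^n$ with $\|g\|_\infty\le\Delta$. For $g\in\mathcal G$, the number $|T^*g|$ is zero or lies in $[1/H,n\Delta H]$. Form the grid of values $n\Delta H\rho^j$, $j=0,1,\dots$, stopping at the first one below $\rho^2/H$. Consider the hyperplanes defining $\Theta$, together with the hyperplanes $Tg=s$, where $g\in\mathcal G$ and $s$ is zero or a grid value. List every point of $\Theta$ determined by $n$ of these hyperplanes. For fixed $n$, the list has polynomial length.

Let $T^0=\rho^2T^*$. Let $Q$ be the set of $T\in\Theta$ that satisfy, for every $g\in\mathcal G$, the following conditions.

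* If $T^*g=0$, then $Tg=0$.
* If $T^*g>0$, then $Tg$ lies in a fixed closed grid interval containing $T^0g$.

Since $\mathcal G$ contains the unit vectors and their negatives, $Q$ is a polytope. It contains $T^0$, and its vertices are listed. Let $(x^*,y^*)$ be a reaction to $T^*$ that earns $\mathrm{OPT}$. Choose a vertex $T$ of $Q$ with $Tx^*\ge T^0x^*=\rho^2\,\mathrm{OPT}$.

Whenever $T^*g>0$, we have $0<Tg\le\rho T^*g$. As $\mathcal G=-\mathcal G$, it follows that
$$(T^*-T)g\ge0\ \Longrightarrow\ Tg\ge0\qquad(g\in\mathcal G\cup\{0\}). \tag{7}$$

Let $(x,y)$ be a reaction to $T$. We decompose $u=(x,y)-(x^*,y^*)$ as in Cook et al. [8]. Consider the cone of vectors $u'$ such that every entry of $[A\ B]u'$ is zero or has the sign of the corresponding entry of $[A\ B]u$. This cone is pointed, because $\Pi$ is bounded. By Cramer's rule, its extreme rays are spanned by integer vectors with entries at most $\Delta$ in absolute value. Write $u$ as a sum of vectors $(x^j,y^j)$ on these rays.

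By the agreement of signs, both $(x^*,y^*)+(x^j,y^j)$ and $(x,y)-(x^j,y^j)$ lie in $\Pi$. The optimality of the two reactions gives
$$(c+T^*)x^j+dy^j\ \ge\ 0\ \ge\ (c+T)x^j+dy^j .$$
So $(T^*-T)x^j\ge0$, and (7) yields $Tx^j\ge0$. Summing over $j$, we get $Tx\ge Tx^*\ge(1-\varepsilon)\mathrm{OPT}$. $\square$

Single-commodity minimum cost flow problems have $\Delta=1$. With any fixed number of toll arcs they therefore admit an FPTAS, whatever the supplies, capacities and signs of the tolls. Corollary 1 shows that this fails for multicommodity flows, unless P = NP.

## 5 A numerical example

We illustrate Lemma 1 with $K=2$ and $m=4$, so that exit costs 6. Let $U$ be the polygon with vertices
$$(0,\tfrac1{16}),\quad(\tfrac12,\tfrac5{16}),\quad(1,\tfrac{17}{16}),\quad(1,2),\quad(0,2),$$
which arises from two steps of (4). Let $X$ be a single point. Both sets are placed in $\mathbb R^3$ by (6).

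| Scenario | $X$ | subsidies | optimal revenue |
|---|---|---|---|
| I | $(1/2,\,5/16)$ | allowed | $2$ |
| II | $(1/2,\,1/4)$ | allowed | $6$ |
| III | $(1/2,\,1/4)$ | forbidden | at most $8/3$ |

In Scenario I we have $X\subseteq U$, and the uniform tax 2 is optimal.

In Scenario II the rigid plan is $x=(1/8,\,1/16,\,13/16)$. The vector $T=(-1554,\,1774,\,110)$ charges it exactly 6, while $\mu_U(T)=32$. The five flexible levels cost 32, 17, 10, 7 and 6, so the leader collects the whole surplus. The turnover is 394.5.

In Scenario III, the point $(1/2,5/16)$ of $U$ is mapped to a vector that is at most $\frac54x$ in every coordinate. If the rigid plan is a reaction and pays $r$, comparison with level 1 gives $r\le1+\frac58r$, that is, $r\le8/3$. A flexible reaction pays at most 2.

## 6 Conclusion and extensions

Under Assumptions 1–3, two taxes can be set almost optimally in polynomial time. So can any fixed number of nonnegative taxes on nonnegative activities. With three taxes, one of which may be a subsidy, no polynomial algorithm improves on the order of the elementary guarantee of Proposition 2, unless P = NP. We close with two variants of the model.

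**Minimum taxes.** Without Assumption 3, it is NP-hard to achieve ratio $2^{\gamma L}$ for some $\gamma>0$, even with two nonnegative taxes on nonnegative activities. To see this, take the polygons of Lemma 2 and let $\Lambda=2^p$. The follower chooses $x_1\in[0,1]$ and $(t,q)\in x_1X+(1-x_1)U$. It has $x_2=1-t$, and its cost before taxes is $q-\Lambda x_1$. Let $\Theta=\{T:T_1\ge\Lambda,\ T_2\ge0\}$. Then $L=O(p)$.

If the formula is unsatisfiable, every point of $X$ lies strictly above a point of $U$, so every reaction has $x_1=0$. Comparison with the untaxed plan $(t,q)=(1,2)$ bounds the revenue by 2. If the formula is satisfiable, the plan $x_1=1$, $(t,q)=(t_*,t_*^2)$ is a reaction to $T=(\Lambda,2t_*)$, and it pays at least $\Lambda$.

**Heterogeneous users.** It is suggested in [16] that a continuum of user classes may smooth the problem. Such dispersion does not remove the lower bound. Let class $\alpha>0$ react to $\alpha T$ and pay $Tx$, where $\alpha$ has a fixed distribution function $G$ and $\mathbb E[1/\alpha]<\infty$. Choose $a>0$ with $G(a)>0$, and take the instances of Theorem 1(b).

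In the unsatisfiable case, Lemma 1(i) bounds the total revenue by $2\,\mathbb E[1/\alpha]$. In the satisfiable case, the vector $T$ constructed in the proof satisfies $Tx\ge0$ on all of $\Pi$. Under the taxes $T/a$, no class pays a negative amount, and by (2) every class $\alpha\le a$ pays at least $(m+2)/a$. The revenue is at least $(m+2)G(a)/a$. Hence approximating the optimal value within $\gamma_GL$ remains NP-hard with three taxes, for a constant $\gamma_G>0$ depending only on $G$.

Proposition 1 relies on the follower's value function. We leave open the approximability of the more general model of [16] in which the lower level is a variational inequality, where no such function need exist.
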